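# Symmetry breaking in offline RL: The amount of pessimism decides its structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric pessimism has been proposed as the key to generalization in offline reinforcement learning (RL), and the usual way to obtain it is to train on an augmented dataset. We ask whether symmetric data actually produces a symmetric value function. For conservative Q-learning (CQL) with an infinitely wide network, it need not. We construct datasets on which CQL converges from every initialization, while after augmentation almost every run neither converges nor becomes symmetric. Enough pessimism rules this out, and we determine how much. With $n$ actions and rewards in $[0,R]$, the critical CQL coefficient satisfies

$$\lim_{\gamma\to1}(1-\gamma)\,\alpha_c=\max\Big\{R+W\Big(\frac{n-1}{\mathrm e}\Big),\ \frac{n-1}{4}\Big\},$$

where $W$ is the Lambert function. The limit is the same for ReLU networks of every depth and for every nontrivial finite group. A consistency loss is much cheaper: the exact coefficient that guarantees symmetry for all reward scales is $\gamma^2/4$.

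## 1 Introduction

Offline RL methods such as CQL (Kumar et al., 2020) penalize actions that the data supports poorly. A common recommendation is to keep this penalty mild, so that it does not obstruct generalization (Lyu et al., 2022). Weltevrede et al. (2026) argue that, for transfer to new contexts, what matters is whether the penalized values share the symmetries of the task. Their theory distills a given pessimistic value function, which is either symmetric or made asymmetric by hand. In full offline RL, they attribute asymmetry to uneven data coverage and remove it by data augmentation (DA).

In this paper, we ask whether an offline RL algorithm can create asymmetric pessimism *by itself*. Suppose the dataset is perfectly symmetric, the network is infinitely wide, and the training equations have a single solution, which is therefore symmetric. Under distillation, the random asymmetry of the initial network is then trained away on the data. We prove that bootstrapping can amplify it instead. This can happen even when training on the original dataset converges globally, so that the augmentation is what causes the failure.

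Whether this is possible depends on the amount of pessimism, which therefore cannot be chosen independently of its structure. We find the critical amount for long horizons, including its leading constant. It is also the threshold above which the CQL solution is locally stable for every kernel and every episodic dataset that covers all actions. We then find the exact strength at which a consistency loss restores symmetry. This gives a reason, specific to bootstrapping, to use the kind of regularization that Weltevrede et al. (2026) recommend.

## 2 Background

We consider Markov decision processes (MDPs) with $n\ge2$ actions, rewards in $[0,R]$ with $R>0$, and discount $\gamma\in(0,1)$. The horizon is $H=1/(1-\gamma)$.

A *dataset* is a finite collection of complete episodes with positive weights. We write $\mathbb E[\cdot]$ for the weighted sum over its transitions $(s,a,r,s')$. Conditional expectations are the corresponding weighted averages. The total weight of state $s$ is $d(s)$, and the empirical behavior policy is $\beta_a=\beta(a|s)$. We assume $\beta_a>0$ at every dataset state, with no uniform lower bound.

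For a function $f$ of the state, we write $f'=f(s')$, taken to be zero at termination. Telescoping along episodes gives

$$\mathbb E[f]-\mathbb E[f']=\sum_{\text{episodes}}\text{weight}\cdot f(s_0).\tag{1}$$

Value functions are restricted to the dataset states, and $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

**Data augmentation.** Let $G$ be a compact group of orthogonal matrices and $B\le G$ a nontrivial finite subgroup. They act on states through an orthogonal representation. The *augmented dataset* contains the image of every episode under every $b\in B$, with its weight divided by $|B|$. We define $\Pi Q(s,a)=|B|^{-1}\sum_bQ(bs,a)$ and call $Q$ *symmetric* if $Q=\Pi Q$.

**Pessimism.** CQL with coefficient $\alpha>0$ descends the loss

$$\mathbb E\Big[\tfrac12\big(Q(s,a)-r-\gamma\max_{a'}Q(s',a')\big)^2+\alpha\Big(\log\sum_{\tilde a}\exp Q(s,\tilde a)-Q(s,a)\Big)\Big],$$

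without differentiating through the maximum. On an augmented dataset we may add the consistency loss $\frac\lambda2\mathbb E\,|Q(s,\cdot)-\Pi Q(s,\cdot)|^2$. Unless stated otherwise, $\lambda=0$.

Let $\sigma$ be the softmax and $y_a=\mathbb E[r+\gamma\max Q(s',\cdot)\mid s,a]$. Suppressing the argument $s$, the semi-gradient is

$$F(Q)(s,a)=d(s)\big[\beta_a(Q_a-y_a)+\alpha(\sigma_a(Q)-\beta_a)+\lambda(Q-\Pi Q)_a\big].$$

For $\lambda=0$, it has a unique zero $\hat Q$ (Lemma 1), which we call the *solution*. With $p=\sigma(\hat Q(s,\cdot))$, it satisfies

$$\hat Q_a=y_a+\alpha(1-p_a/\beta_a).\tag{2}$$

On an augmented dataset, $\hat Q$ is symmetric by uniqueness. It is then a zero of $F$ for every $\lambda$.

**Infinite width.** In the neural tangent kernel limit (Jacot et al., 2018), training follows

$$\dot Q=-\Theta F(Q),\tag{3}$$

where the Gram matrix $\Theta$ acts on each action separately. We assume that $\Theta$ is positive definite and $B$-invariant, and write $\|e\|_\Theta^2=\langle e,\Theta^{-1}e\rangle$. The field $F$ is globally Lipschitz.

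We call a network *admissible* if, on unit vectors of any dimension, its kernel is strictly positive definite and equals $k(s\cdot\tilde s)$ for a fixed continuous $k$ with $k'(0)>0$. Fully connected ReLU networks with biases and at least one hidden layer are admissible. Strict definiteness is Proposition 2 of Jacot et al. (2018). Their kernel recursion also expresses $k$ as a power series with nonnegative coefficients and a positive linear term.

### 2.1 Generalization-through-invariance

Our examples belong to the generalization-through-invariance zero-shot policy transfer (GTI-ZSPT) setting of Weltevrede et al. (2025; 2026). This is a contextual MDP whose optimal values $Q^*$ are $G$-invariant. For some set of states $\bar S$, the optimal policy visits $G\bar S$ over all contexts and $B\bar S$ over the training contexts. The standard example takes $G=SO(2)$ and $B=C_4$, the quarter turns.

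## 3 Theoretical analysis of pessimism and symmetry

To attribute a failure to broken symmetry, we require that training succeeds both without augmentation and from symmetric initializations. Throughout, we fix an admissible network and the groups $B\le G$.

**Definition 1 (Symmetry-breaking instance).** *A GTI-ZSPT problem with a dataset is symmetry-breaking if:*

1. *plain CQL on the original dataset converges to its solution from every initialization;*
2. *on the augmented dataset, (3) converges to $\hat Q$ from every symmetric initialization;*
3. *there is $\delta>0$ such that, on the augmented dataset, $\limsup_{t\to\infty}|Q_t-\Pi Q_t|\ge\delta$ for Lebesgue-almost every $Q_0$.*

The third property holds with probability one under any nondegenerate Gaussian initialization. For $\lambda=0$, such runs do not converge at all, because $\hat Q$ is the only equilibrium.

Let $h=W((n-1)/\mathrm e)$, the positive solution of $h\exp(h+1)=n-1$. Define

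$$c_*=\max\Big\{R+h,\ \frac{n-1}4\Big\}.$$

### 3.1 Enough pessimism protects the symmetry

**Theorem 1.** *The following hold for every dataset and every positive definite $\Theta$.*

*(a) For each $c>c_*$ there is $\gamma_0<1$, depending only on $c,R,n$, such that $\hat Q$ is locally exponentially stable whenever $\gamma\ge\gamma_0$ and $\alpha\ge cH$.*

*(b) For any $\gamma$, the run from $Q_0$ converges exponentially to $\hat Q$ if*

$$\alpha\ge H(2R+n+2+3\omega),\qquad \omega=2\max_s\sqrt{\Theta(s,s)}\,\|Q_0-\hat Q\|_\Theta .$$

*For any fixed $Q_0$, this condition holds for all sufficiently large $\alpha$.*

*Proof outline.* The CQL penalty ties together the errors of different actions at one state, which brings the update close to on-policy evaluation. The remaining off-policy effect depends on the distance between $p$ and $\beta$. This distance can be large at individual states. However, the rescaled values form a bounded approximate martingale along episodes, so the distance cannot be large often. This observation yields the exact constant. The full proof is in Appendix B.1.

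### 3.2 The consequences of mild pessimism

**Theorem 2.** *For each $0<c<c_*$ there is $\gamma_0<1$ such that a symmetry-breaking instance exists for all $\gamma\ge\gamma_0$ and all $0<\alpha\le cH$. Its MDP is deterministic and acyclic.*

*Proof outline.* We first find datasets on which CQL is unstable for some linear features. We then place those features in a small part of the observation on which $B$ acts. On the original data and on symmetric functions, the network behaves almost like a table, and training converges. On the differences between transformed copies of a state, only the unstable features remain. The full proof is in Appendices B.2 and B.3.

Let $\alpha_c$ be the supremum of the coefficients for which a symmetry-breaking instance exists. Local stability contradicts property 3 of Definition 1, so the two theorems give our main result.

**Corollary 1.** $\displaystyle\lim_{\gamma\to1}(1-\gamma)\,\alpha_c=c_*$.

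The two terms of $c_*$ come from different mechanisms. The first is saturation of the softmax, which can occur when values differ by more than $\alpha$. Values can approach $(R+h)H$, because CQL raises the value of the most frequent action by up to $h$ per step. For example, $h\approx0.28$ for two actions and $h\approx1.04$ for nine. The second mechanism is that the maximum bootstraps from a single action, on which the penalty may place weight only $1/n$.

For $B=C_4$, the growing mode in our construction is a cosine of the context angle. The asymmetric part of the targets that Weltevrede et al. (2026) build by hand has the same angular dependence.

### 3.3 The effect on the policy

The second mechanism needs no limit in $\gamma$, and it also affects the agent's decisions.

**Theorem 3.** *Let $0<\alpha<\gamma^2(n-1)H/4-1$. There is a symmetry-breaking instance with the following properties. Without augmentation, the greedy policy of every run is eventually optimal on the dataset. With augmentation, almost every run either has $|Q_t|\to\infty$ or, at arbitrarily late times, selects an action with $Q^*$-gap at least $R/2$ at some training state.*

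*Proof outline.* We show that a run which does not diverge and keeps the optimal policy must remain near the unstable solution. This happens only on a null set. The full proof is in Appendix B.4.

For nine actions and $\gamma=0.95$, the theorem covers every $\alpha<35.1$. This includes the coefficients 5 and 10 used by Weltevrede et al. (2026), although it does not imply that their datasets are affected.

## 4 Data augmentation with a consistency loss

The pessimism needed in Theorem 1 grows with the horizon and changes the solution. A consistency loss avoids both costs.

**Theorem 4.** *(a) If $\lambda\ge\gamma^2/4$, then $|Q_t-\Pi Q_t|\to0$ exponentially, for every augmented dataset, every $\alpha$ and every initialization. This holds even if some actions are absent from the data.*

*(b) If $0\le\lambda<\gamma^2/4$, there is $C=C(\gamma,\lambda,n)$ such that a symmetry-breaking instance exists whenever $R\ge C\alpha$.*

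Another remedy is to augment the state but leave the bootstrap target unaugmented, as in Hansen et al. (2021) and the Aug-D-Online scheme of Weltevrede et al. (2026).

**Proposition 1.** *If CQL is trained on the transitions $(bs,a,r,s')$, $b\in B$, then $|Q_t-\Pi Q_t|\to0$ exponentially for every $\alpha$ and every initialization.*

Both proofs are in Appendix B.5.

## 5 Related works

**Symmetry under data augmentation.** Gerken and Kessel (2024) prove that the mean of an infinitely wide ensemble trained with DA is equivariant. The ensemble mean is symmetric in our instances too, whenever the law of the initialization is invariant, because (3) commutes with $B$. It therefore conceals the failure of almost every member. The closest negative result is due to Nordenfors et al. (2023). They show that a stationary point can be stable for an equivariant architecture and unstable under augmented supervised training. That effect needs a nonconvex training problem and disappears for convex losses in the kernel limit. Ours is caused by bootstrapping, occurs with a unique equilibrium, and affects almost every run.

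Consistency losses were used in RL by Raileanu et al. (2021) and analyzed statistically by Yang et al. (2023). Hansen et al. (2021) and Hu et al. (2024) study augmented Q-learning through the variance and bias of its targets. The instability here involves no sampling noise.

**Stability of value learning.** Off-policy divergence goes back to Baird (1995). Our use of (1) follows Tsitsiklis and Van Roy (1997), and our chains with growing features are relatives of the classical counterexamples. Known sufficient conditions for convergence include nearly on-policy data (Melo et al., 2008) and ridge regularization (Lim and Lee, 2024). Achiam et al. (2019) and Yue et al. (2023) relate divergence to the tangent kernel. Equation (2) is the tabular CQL update of Kumar et al. (2020). We know of no earlier threshold at which the CQL penalty stabilizes training for every kernel.

Two other ideas in our proofs are borrowed. Comparing a trajectory with its transformed copy is standard in contraction theory (Russo and Slotine, 2011). Passing from an unstable eigenvalue to a null set of convergent runs follows Lee et al. (2016).

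## 6 Conclusion & limitations

A symmetric dataset does not guarantee symmetric pessimism. For CQL at long horizons, protecting the symmetric solution in the worst case takes a coefficient of $(c_*+o(1))/(1-\gamma)$. A consistency coefficient of $\gamma^2/4$ restores symmetry from every initialization, and no smaller one does so for all reward scales.

Our results concern continuous-time, infinite-width training without a target network. The lower bounds are worst-case constructions with high-dimensional observations. The sharp upper bound is local, and Theorem 1(b) needs more pessimism to reach a prescribed initialization. Except in Theorem 4(a), every action must occur in the data, since otherwise CQL has no finite solution. Finally, the remedies of Section 4 guarantee symmetry on the training states. They do not by themselves guarantee convergence or optimal test returns.

# Supplementary Materials

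## A Extended background

### A.1 The CQL solution

For $y\in\mathbb R^n$, let $T_\beta(y)$ be the solution $q$ of $q_a=y_a+\alpha(1-\sigma_a(q)/\beta_a)$. It exists and is unique, since these are the stationarity equations of a strongly convex function. The map $T_\beta$ commutes with adding constants.

**Lemma 1.** *The solution $\hat Q$ exists, is unique, and is continuous in the rewards. The values $V(s)=\max_a\hat Q(s,a)$ lie in $[0,(R+h)H]$. Moreover,*

$$0\le\max T_\beta(0)\le\sum_a\beta_a\log\frac{\beta_{\max}}{\beta_a}\le h.\tag{4}$$

*For $\beta^\circ\propto(1,\frac h{n-1},\dots,\frac h{n-1})$, the first entry of $T_{\beta^\circ}(0)$ is its unique maximum, and tends to $h$ as $\alpha\to\infty$.*

*Proof.* Let $q=T_\beta(y)$ and $\tilde q=T_\beta(\tilde y)$. At an action maximizing $q_a-\tilde q_a$, we have $\sigma_a(q)\ge\sigma_a(\tilde q)$. Hence $\max(q-\tilde q)\le\max(y-\tilde y)$. So (2) is the fixed-point equation of a $\gamma$-contraction in the maximum norm, which proves the first sentence.

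Now let $q=T_\beta(0)$ and $p=\sigma(q)$, and let $j$ maximize $q$. Then $\sum_a\beta_aq_a=0$, and $q_a\le q_j$ implies $p_a/\beta_a\ge p_j/\beta_j$. Therefore

$$0\le q_j=\sum_a\beta_a\log\frac{p_j}{p_a}\le\sum_a\beta_a\log\frac{\beta_{\max}}{\beta_a}.$$

The definition of $h$ and the inequality $\log x\le x-1$ give

$$\log\frac{\beta_{\max}}{\beta_a}\le h+\frac{h\beta_{\max}}{(n-1)\beta_a}.$$

Multiply by $\beta_a$ and sum over all actions except one most frequent action. This proves (4), with equality in its last step for $\beta^\circ$.

For general $y$, we have $\sum_a\beta_ay_a\le\max T_\beta(y)\le\max y+h$. This gives the bounds on $V$.

Finally, take $\beta=\beta^\circ$ and note that $h<n-1$. If $q_a\ge q_1$ for some $a\ne1$, then $p_a/\beta_a>p_1/\beta_1$, which forces $q_a<q_1$, a contradiction. Since $\max q\le h$ and $\sum_a\beta_aq_a=0$, the vector $q$ is bounded as $\alpha\to\infty$. Thus $p_a/\beta_a=1-q_a/\alpha\to1$, and $q_1\to h$. ∎

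### A.2 Linearization and instability

Let $\pi$ be a greedy policy of $\hat Q$. The *frozen flow* replaces $\max Q(s',\cdot)$ by $Q(s',\pi(s'))$ in (3). It is smooth, and the rewards enter it as an additive constant.

Let $M_\pi$ be the derivative at $\hat Q$ of the frozen $F$ with $\lambda=0$. Writing $e=e(s,a)$ and $v(s)=e(s,\pi(s))$, its quadratic form is

$$\mathcal F_\pi(e)=\langle e,M_\pi e\rangle=\mathbb E\big[e(e-\gamma v')+\alpha\operatorname{Var}_pe(s,\cdot)\big].\tag{5}$$

We use the following form of the standard cone argument.

**Lemma 2.** *Let $f$ be a $C^1$ vector field, and suppose $J=Df(z_0)$ has an eigenvalue with positive real part. There is a ball around $z_0$ such that, for every constant vector $c$, the solutions of $\dot z=f(z)+c$ that stay in the ball forever start in a null set.*

*Proof.* Split the space into the spectral subspaces $E^+$ and $E^-$ of $J$ for positive and nonpositive real parts. Choose $\mu>0$ and an inner product making them orthogonal, with $\langle\xi,J\xi\rangle\ge3\mu|\xi|^2$ on $E^+$ and $\langle\xi,J\xi\rangle\le\mu|\xi|^2$ on $E^-$. Take a ball on which $\|Df-J\|\le\mu/2$.

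For the difference $\xi$ of two solutions staying in the ball, $q=|\xi^+|^2-|\xi^-|^2$ satisfies $\dot q\ge4\mu q$. Since $q$ is bounded, $q(0)\le0$. The starting points therefore lie on a Lipschitz graph over a subset of $E^-$, which is a null set. ∎

The time-$t$ maps of (3) are bi-Lipschitz. Hence the initializations whose runs lie in a given null set at some integer time also form a null set.

## B Proofs

We write $\|f\|^2=\mathbb E[f^2]$, so $\|v'\|\le\|v\|$ by (1). At a fixed state, $E_p$ and $E_\beta$ denote averages over actions. For $e=Q_t-\hat Q$, equation (3) gives

$$\tfrac12\tfrac d{dt}\|e\|_\Theta^2=-\langle e,F(Q_t)\rangle.\tag{6}$$

### B.1 Proof of Theorem 1

**Part (a).** For small $e$, we have $F(\hat Q+e)=M_\pi e+O(|e|^2)$ for one of the finitely many greedy policies $\pi$ of $\hat Q$. By (6), it suffices to show that each $\mathcal F_\pi$ is positive definite. If $v=0$ and $e\neq0$, then (5) is positive, so assume $v\ne0$. Constants $C$ depend only on $c,R,n$.

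Put $\rho=1-(R+h)/c>0$. By (2) and Lemma 1,

$$p_a/\beta_a\ge1-V/\alpha\ge\rho.\tag{7}$$

*Step 1: reduction to $v$.* At each state, set $m=E_\beta e$ and $\chi^2=\sum_a(p_a-\beta_a)^2/\beta_a$. Since $p_{\pi(s)}\ge1/n$, Cauchy–Schwarz and (7) give

$$|v-E_pe|\le\sqrt{(n-1)\operatorname{Var}_pe},\qquad |m-E_pe|\le\chi\sqrt{\operatorname{Var}_pe/\rho}.$$

Fix $c'$ with $(n-1)/4<c'<c$. Completing the square,

$$v(m-v)+\alpha\operatorname{Var}_pe\ge-\frac{v^2}{4\alpha}\Big(\sqrt{n-1}+\frac{\chi}{\sqrt\rho}\Big)^2\ge-\frac{v^2}H\Big(\frac{c'}c+C\chi^2\Big).$$

Let $\Delta=v-\gamma v'$ and $u=e-v$. Then $e(e-\gamma v')=vu+v\Delta+u^2+u\Delta$, where

$$u^2+u\Delta\ge-\tfrac14\Delta^2,\qquad v\Delta=\tfrac12\Delta^2+\tfrac12(v^2-\gamma^2v'^2).$$

Using (1) and $\mathbb E[u\mid s]=m-v$, we obtain

$$\mathcal F_\pi(e)\ge\tfrac14\|\Delta\|^2+\frac1H\Big(\frac{1+\gamma}2-\frac{c'}c\Big)\|v\|^2-\frac CH\,\mathbb E[v^2\chi^2].\tag{8}$$

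*Step 2: the martingale estimate.* Define

$$U=V/\alpha\in[0,1],\qquad Z=\gamma U'-U,\qquad \xi=(r+V-\hat Q_a)/\alpha.$$

By (7), $0\le V-\hat Q_a\le\log(1/(\rho\beta_a))$. Since $x\log^2(1/(\rho x))$ is bounded on $(0,1]$, we have $\mathbb E[\xi^2\mid s]\le C/H^2$.

Equation (2) reads $p_a/\beta_a-1=\mathbb E[Z+\xi\mid s,a]$. Taking its mean and mean square under $\beta$ gives

$$|\mathbb E[Z\mid s]|\le C/H,\qquad \chi^2\le2\,\mathbb E[Z^2\mid s]+C/H^2 .$$

As $Z^2=\gamma^2U'^2-U^2-2UZ$, it follows that

$$\chi^2\le2\,\mathbb E[U'^2-U^2\mid s]+C/H.$$

Applying (1) to $v^2U^2$ gives

$$\mathbb E[v^2(U'^2-U^2)]\le\mathbb E[(v^2-\gamma^2v'^2)U'^2]\le2\|\Delta\|\|v\|.$$

Hence $\mathbb E[v^2\chi^2]\le4\|\Delta\|\|v\|+(C/H)\|v\|^2$.

*Step 3: conclusion.* Substitute this into (8) and minimize over $\|\Delta\|$:

$$\mathcal F_\pi(e)\ge\frac1H\Big(\frac{1+\gamma}2-\frac{c'}c-\frac CH\Big)\|v\|^2.$$

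This is positive for $\gamma$ close to 1.

**Part (b).** Since $2h\le n$, we have $\alpha\ge2(R+h)H$, and so $p\ge\beta/2$ as in (7). Consequently,

$$-\log(2/\beta_a)\le\hat Q_a\le(R+h)H.$$

Thus $\omega$ stays bounded as $\alpha\to\infty$, which proves the last claim.

Let $e=Q-\hat Q$ with $\|e\|_\Theta\le\|Q_0-\hat Q\|_\Theta$. At each state, $\max e-\min e\le\omega$. For $\theta\in[0,1]$, put $p^\theta=\sigma(\hat Q+\theta e)$, and define

$$D=E_{p^1}e-E_pe=\int_0^1\operatorname{Var}_{p^\theta}e\,d\theta\le\omega.$$

From $p^\theta\ge\exp(-\theta\omega)p$, we get $\operatorname{Var}_pe\le(1+\omega)D$.

Now set $v=\max Q-V=\int_0^1e_{a_\theta}\,d\theta$, where $a_\theta$ maximizes $p^\theta$. We have

$$|e_{a_\theta}-E_{p^\theta}e|\le\sqrt{n\operatorname{Var}_{p^\theta}e},\qquad 0\le E_{p^\theta}e-E_pe\le D.$$

Therefore $|v-E_pe|\le\sqrt{nD}+\sqrt{\omega D}$. Also, $E_\beta(e-E_pe)^2\le2(1+\omega)D$. Together these give

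$$E_\beta(e-v)^2\le3(n+2+3\omega)D\le3\alpha D/H.$$

With $x=\|e-v\|$, we have $\|v'\|\le\|e\|+x$, and so

$$\langle e,F(Q)\rangle=\mathbb E[e(e-\gamma v')+\alpha D]\ge\frac{\|e\|^2}H-\|e\|x+\frac{Hx^2}3\ge\frac{\|e\|^2}{4H}.$$

By (6), the run stays in this ball and converges exponentially. ∎

### B.2 From an unstable dataset to broken symmetry

A *base problem* is a finite deterministic acyclic MDP with state set $X$, a dataset covering $X$, and a greedy policy $\pi$ of its solution. It is *strict* if the greedy action is unique at every successor state.

It is *$\lambda$-unstable* if $-K(M_\pi+\lambda d)$ has an eigenvalue with positive real part for some positive semidefinite matrix $K$ on $X$. Here $K$ acts on each action separately, and $d$ denotes multiplication by the state weights.

**Lemma 3.** *Every strict, $\lambda$-unstable base problem yields a symmetry-breaking instance with the same $n,R,\gamma,\alpha,\lambda$.*

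*Proof.* After a small perturbation, we may assume that $K$ is positive definite. We are also free to scale it down. Write $K_{xy}=\phi_x\cdot\phi_y$. Choose a unit vector $u_0$ orthogonal to the vectors fixed by $B$, so that its orbit $\Omega=Bu_0$ sums to zero.

For $l=1,\dots,L$ and $u\in Gu_0$, the context $(l,u)$ is a copy of the base MDP with unit-norm states

$$s(x,l,u)=\Big(\sqrt{1-K_{xx}/L}\ \mathbf c_{x,l},\ \ L^{-1/2}\phi_x\otimes u\Big).$$

The codes $\mathbf c_{x,l}$ are orthonormal, and $G$ acts on $u$ only. Add $L^2$ *anchor* contexts, each consisting of one state $(\mathbf c,0)$ with a new orthonormal code. At an anchor, every action terminates with reward zero.

This is a GTI-ZSPT problem whose training contexts are the anchors and those with $u\in\Omega$. The original dataset contains the base dataset in each context $(l,u_0)$, and every anchor action with weight $w$.

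*Step 1: properties 1 and 2.* On symmetric functions, the augmented flow is the original flow with kernel $|B|^{-1}\sum_b\Theta(s,b\tilde s)$ (compare Mei et al., 2021). We treat this kernel and the original one together, denoting either by $\Theta$.

Let $I$ be the non-anchor states of the original dataset and $O$ the anchors. For $e=Q-\hat Q$, we can write $F(Q)=(M_Ie_I,M_Oe_O)$ with matrices depending on $Q$. Indeed, a difference of softmaxes is a symmetric matrix with spectrum in $[0,1]$ applied to $e$. A difference of maxima is a convex combination of entries of $e$.

Thus $\langle e_O,M_Oe_O\rangle\ge w|e_O|^2$. In each copy of the base MDP, $M_I$ is uniformly bounded and block triangular, with uniformly positive definite diagonal blocks. Choose positive state weights that grow fast enough along a topological order. They form a diagonal matrix $P$ such that

$$\langle Pz,M_Iz\rangle\ge|z|^2\quad\text{for all }z\text{ and }Q.$$

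Both $\|P\|$ and the bound on $\|M_I\|$ are independent of $K,L,w$ and the rewards.

Let $\nu=k(1)-k(0)$. Positive definiteness on orthonormal sets gives $\nu>0$ and $k(0)\ge0$. Both kernels have the form

$$\nu\,\mathrm{Id}+k(0)\mathbf 1\mathbf 1^\top+E,$$

with $E$ supported on $I\times I$. As $L\to\infty$, the diagonal entries of $E$ tend to zero. Its other entries are eventually at most $2k'(0)\max|K_{xy}|/L$ in magnitude. Hence $\|E\|\le2k'(0)|X|\max|K_{xy}|+o(1)$.

Put $Y=\Theta_{IO}\Theta_{OO}^{-1}$. The Schur complement of the anchor block is

$$\Theta^c=\Theta_{II}-Y\Theta_{OI}=\nu\,\mathrm{Id}+E+\frac{\nu k(0)}{\nu+k(0)L^2}\mathbf 1\mathbf 1^\top .$$

The last term has norm $O(1/L)$. Scaling $K$ down, we obtain $\langle Pz,\Theta^cM_Iz\rangle\ge\frac\nu2|z|^2$ for all large $L$.

For $z=e_I-Ye_O$, the flow becomes

$$\dot z=-\Theta^cM_Ie_I,\qquad \Theta_{OO}^{-1}\dot e_O=-Y^\top M_Ie_I-M_Oe_O.$$

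Therefore $\mathcal V=\langle z,Pz\rangle+\langle e_O,\Theta_{OO}^{-1}e_O\rangle$ satisfies

$$\tfrac12\dot{\mathcal V}\le-\tfrac\nu2|z|^2+C|z||e_O|+(C-w)|e_O|^2,$$

with $C$ independent of $w$. We fix $L$ in the next step and then take $w$ large. This gives $\dot{\mathcal V}\le-c_0\mathcal V$ with $c_0>0$. Properties 1 and 2 follow, and they persist if the rewards are changed.

*Step 2: an unstable eigenvalue.* On the augmented dataset, consider the functions that vanish on anchors, do not depend on $l$, and sum to zero over $u\in\Omega$. They form a space of dimension independent of $L$, which the Jacobian of the frozen flow preserves.

On this space, the kernel entry between $(x,u)$ and $(y,\tilde u)$ is

$$(L-1_{x=y})\,k\Big(\frac{K_{xy}\,u\cdot\tilde u}L\Big)+1_{x=y}\,k\Big(1-\frac{K_{xx}(1-u\cdot\tilde u)}L\Big).$$

Terms constant in $\tilde u$ act as zero. After subtracting $(L-1_{x=y})k(0)+1_{x=y}k(1)$, the entry converges to $k'(0)K_{xy}\,u\cdot\tilde u$. The restricted Jacobian therefore converges to

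$$-k'(0)\,K(M_\pi+\lambda d)\otimes\Gamma,\qquad \Gamma_{u\tilde u}=u\cdot\tilde u/|\Omega|.$$

The matrix $\Gamma$ is nonzero and positive semidefinite, with zero row sums. So it has a positive eigenvalue on the zero-sum vectors. For large $L$, the frozen Jacobian thus has an eigenvalue with positive real part.

*Step 3: property 3.* By strictness, which is used only here, the true and frozen flows agree near $\hat Q$. Lemma 2 gives $\delta_0>0$ such that $\limsup|Q_t-\hat Q|\ge\delta_0$ for almost every $Q_0$.

Since $F$ is Lipschitz and commutes with $B$, the function $\Pi Q_t$ follows the symmetric flow up to an error $O(|Q_t-\Pi Q_t|)$. The Lyapunov function of Step 1 then gives

$$\limsup|\Pi Q_t-\hat Q|\le C\limsup|Q_t-\Pi Q_t|.$$

Property 3 follows with $\delta=\delta_0/(1+C)$. ∎

The next lemma deals with the restriction that all actions share one kernel.

**Lemma 4.** *Suppose a base problem has $\mathcal F_\pi(e)<0$ for some $e$. Taking copies with permuted action labels and adding $n$ one-step states with zero rewards produces a $0$-unstable base problem. Strictness is preserved.*

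*Proof.* View $e$ and $M_\pi e$ as matrices with one row per state and one column per action. Then $\Sigma=e^\top(M_\pi e)$ has negative trace. Take the disjoint union of all $n!$ relabelings of the problem and of $e$. The resulting $\Sigma$ has a common diagonal entry $-2\eta^2$, with $\eta>0$, and a common off-diagonal entry $\zeta$.

Add states $o_1,\dots,o_n$, at which every action terminates with reward zero. At $o_j$, give action $j$ weight 1 and every other action weight $\epsilon$. Set $e(o_j,j)=\eta$, and $e(o_j,i)=-\zeta/\eta$ for $i\ne j$.

As $\epsilon\to0$, (4) gives $\hat Q(o_j,j)\le o(1)$, so (2) gives $p_j\to1$. The block of $M_\pi$ at $o_j$ therefore converges to the projection onto action $j$. In the limit, $\Sigma=-\eta^2\mathrm{Id}$. For $K=ee^\top$, this means

$$-KM_\pi e=-e\Sigma=\eta^2e.$$

An eigenvalue with positive real part persists for small $\epsilon>0$. ∎

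### B.3 Proof of Theorem 2

By Lemmas 3 and 4, it suffices to find a strict base problem on which $\mathcal F_\pi$ takes a negative value. We specify datasets by behavior policies, weighting each episode in proportion to its probability. At least one of the following cases applies.

**Case 1: $c<(n-1)/4$.** For $\gamma$ close to 1, we have $\alpha<\gamma^2(n-1)H/4-1$, and we use only this inequality.

Take a chain of $N$ states. Every action advances along the chain, and terminates at the last state. Action 1 pays $R/2+\varepsilon$ and the others pay zero. The behavior policy gives action 1 the probability $\beta_1\in(0,1/n)$ that solves

$$\frac\alpha n\Big(\frac1{\beta_1}-\frac{n-1}{1-\beta_1}\Big)=\frac R2,$$

and divides the remainder equally. Let $\pi\equiv1$.

For any $Q$, put $z=Q_1-\frac1{n-1}\sum_{a\ne1}Q_a$. The definition of $F$ gives

$$\frac1{d(s)}\Big(\frac{F(Q)_1}{\beta_1}-\sum_{a\ne1}\frac{F(Q)_a}{1-\beta_1}\Big)=z+\alpha\,\frac{\sigma_1(Q)-1/n}{\beta_1(1-\beta_1)}-\varepsilon.\tag{9}$$

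At the solution, actions $2,\dots,n$ have equal values by uniqueness, so $z$ and $p_1-1/n$ have the same sign. By (9), all actions tie when $\varepsilon=0$, and action 1 is uniquely greedy when $\varepsilon>0$.

Take $\varepsilon=0$. At every state, set

$$e_a=1+\theta\,\frac{1_{a=1}-\beta_1}{1-\beta_1}.$$

Then $E_\beta e=1$ and $v=1+\theta$. Both $\operatorname{Var}_\beta e$ and $\operatorname{Var}_pe$ are at most $\theta^2/(n-1)$. With $\theta=\frac{\gamma(n-1)}{2(1+\alpha)}$, each state but the last contributes to (5) at most

$$1-\gamma-\gamma\theta+\frac{(1+\alpha)\theta^2}{n-1}=\frac1H-\frac{\gamma^2(n-1)}{4(1+\alpha)}<0.$$

So $\mathcal F_\pi(e)<0$ for large $N$. This persists for small $\varepsilon>0$, where the problem is strict.

**Case 2: $c<R+h$.** Let $N=\lceil\sqrt H\rceil$ and $\epsilon=20/H$. At states $x_1,\dots,x_N$, action 1 advances and has behavior probability $1-\epsilon$. The other actions share the remaining probability and terminate. All these rewards are zero, and we scale the weights so that $d(x_i)=(1-\epsilon)^i$.

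After $x_N$ comes a tail of $\lceil H^2\rceil$ states. There, every action advances and pays $R$, and the behavior policy is $\beta^\circ$. By Lemma 1, greedy actions in the tail are unique, and its first state has value

$$\big(R+\max T_{\beta^\circ}(0)\big)H\,(1-o(1)).$$

For large $H$, this exceeds $\alpha+2\eta H$ for some fixed $\eta>0$, uniformly over $0<\alpha\le cH$. To see this, use $\max T_{\beta^\circ}(0)\ge0$ when $\alpha\le RH/2$, and its convergence to $h$ otherwise.

By (2) and Lemma 1,

$$\hat Q(x_i,1)\ge\gamma V(x_{i+1})-\frac{\alpha\epsilon}{1-\epsilon}\ge V(x_{i+1})-O(1).$$

Since $N=o(H)$, we get $\hat Q(x_i,1)\ge\alpha+\eta H$ for all $i\le N$. The other actions have values below $\alpha$. So the problem is strict, and $1-p_1\le n\exp(-\eta H)$ at these states.

Let $\psi_i=\sin(\pi i/(N+1))$, where $\pi$ here denotes the number. Set $e(x_i,1)=(1-\epsilon)^{-i/2}\psi_i$ for $i\le N$, and $e=0$ elsewhere. Using $\sum_i\psi_i\psi_{i+1}=\cos(\frac\pi{N+1})\sum_i\psi_i^2$, the form (5) divided by $\sum_i\psi_i^2$ is at most

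$$1-\epsilon-\gamma\sqrt{1-\epsilon}\,\cos\frac\pi{N+1}+\alpha n\exp(-\eta H)=\frac{-9+\pi^2/2+o(1)}H.$$

This is negative for large $H$. ∎

### B.4 Proof of Theorem 3

Take the chain of Case 1 with $\varepsilon=0$, and apply Lemma 4 and Steps 1 and 2 of Lemma 3. Let $\hat Q^0$ be the solution on the resulting augmented dataset. Keeping everything else fixed, choose a small $\varepsilon>0$. Constants below do not depend on $\varepsilon$.

Step 1 remains valid, and the unstable eigenvalue persists. The problem is now strict, so Step 3 applies and the instance is symmetry-breaking. On chain states, the solution's greedy action $\pi(s)$ is optimal, and every other action has $Q^*$-gap $R/2+\varepsilon$. Elsewhere all actions are optimal. Property 1 therefore gives the claim without augmentation.

Now consider an augmented run for which, from some time on, $\pi(s)$ maximizes $Q_t(s,\cdot)$ at every chain state. Let $Z\ge0$ be the sum over chain states of the gaps $z$ in (9), with action 1 relabeled as $\pi(s)$. Put $e=Q_t-\hat Q^0$.

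We have $\frac d{dt}\Theta^{-1}e=-F(Q_t)$ and $\sigma_{\pi(s)}(Q_t)\ge1/n$. Summing (9) thus gives a fixed linear functional $\mathcal L$ of $e$ with

$$\dot{\mathcal L}\le-Z+C\varepsilon.$$

Every nonterminal successor is a chain state, where $\hat Q^0$ is constant in the action. At such states, $\max Q_t-\max\hat Q^0=m+O(Z)$, with $m=E_\beta e$. Monotonicity of the softmax and $\|m'\|\le\|e\|$ give

$$\langle e,F(Q_t)\rangle\ge(1-\gamma)\|e\|^2-C(Z+\varepsilon)\|e\|.$$

So $\mathcal N=\|e\|_\Theta$ satisfies $\dot{\mathcal N}\le-c_1\mathcal N+C_1(Z+\varepsilon)$ at almost every time. Set $\Psi=\mathcal N+C_1\mathcal L$. Since $|\Psi|\le C\mathcal N$, there are $c_2,C_2>0$ with

$$\dot\Psi\le-c_1\mathcal N+C_2\varepsilon\le-c_2|\Psi|+C_2\varepsilon.\tag{10}$$

If $\Psi$ ever falls below $-C_2\varepsilon/c_2$, then $\Psi\to-\infty$ and $|Q_t|\to\infty$. Otherwise, $\limsup|\Psi|=O(\varepsilon)$. Integrating (10) then gives $\int_t^{t+1}\mathcal N=O(\varepsilon)$ for large $t$. As $|\dot{\mathcal N}|\le C(\mathcal N+\varepsilon)$, we eventually have $\mathcal N=O(\varepsilon)$.

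In this second case, the run eventually follows the frozen flow within distance $O(\varepsilon)$ of $\hat Q^0$. The parameter $\varepsilon$ only adds a constant to that flow. For small $\varepsilon$, Lemma 2 confines such runs to a null set. Almost every run therefore either diverges or, at arbitrarily late times, is not maximized by $\pi(s)$ at some chain state. ∎

### B.5 Proofs of Theorem 4 and Proposition 1

**Theorem 4(a).** For $b\in B$, the function $Q_t\circ b$ also solves (3). The difference $e=Q_t-Q_t\circ b$ has $\Pi e=0$. The softmax is monotone, and the two maxima at $s'$ differ by at most $|e(s',\cdot)|$. Hence $\frac12\frac d{dt}\|e\|_\Theta^2\le-\mathcal G(e)$, where by (1)

$$\begin{aligned}\mathcal G(e)&=\mathbb E\Big[e(s,a)^2-\gamma|e(s,a)|\,|e(s',\cdot)|+\tfrac{\gamma^2}4|e(s,\cdot)|^2\Big]\\&=\mathbb E\Big[\big(|e(s,a)|-\tfrac\gamma2|e(s',\cdot)|\big)^2\Big]+\tfrac{\gamma^2}4\sum_{\text{episodes}}\text{weight}\cdot|e(s_0,\cdot)|^2.\end{aligned}$$

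If $\mathcal G(e)=0$, then $e$ vanishes at each initial state, and by induction along each episode. Since $\mathcal G$ is continuous and homogeneous of degree two, $\mathcal G(e)\ge c_0\|e\|_\Theta^2$ for some $c_0>0$. So $e$ decays exponentially. This argument does not use $\beta_a>0$.

**Theorem 4(b).** Take states $x_0,\dots,x_N$. For $i<N$, action 1 advances with reward zero and has behavior probability $1-\epsilon$, where $\epsilon\le1/2$. At $x_N$, it terminates with reward $R$ and has probability $\epsilon$. The other actions share the remaining probability and terminate with reward zero.

By (2), $\hat Q(x_i,1)\ge\gamma^NR-(N+1)\alpha/\epsilon$, while all other values are below $\alpha$. For large $R/\alpha$, the gaps are at least $\gamma^NR/2$. The problem is then strict, and the softmax part of $M_\pi$ has norm

$$O\big(\alpha\exp(-\gamma^NR/2)\big)=O(\alpha/R).$$

Set $\phi_i=(\gamma/2)^{N-i}$ and $K=\phi\phi^\top$. Let $R/\alpha\to\infty$ and then $\epsilon\to0$. In this limit, the function equal to $\phi$ on action 1 and zero elsewhere is an eigenvector of $-K(M_\pi+\lambda d)$. Its eigenvalue is

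$$-\sum_{i<N}\phi_i(\phi_i-\gamma\phi_{i+1})-\lambda\sum_{i\le N}\phi_i^2=\Big(\frac{\gamma^2}4-\lambda\Big)\sum_{i\le N}\phi_i^2-\frac{\gamma^2}4\phi_0^2.$$

Choose $N$ so that this is positive, then $\epsilon$ small, then $R/\alpha$ large. The base problem is $\lambda$-unstable, and Lemma 3 applies. ∎

**Proposition 1.** With unaugmented successors, the weights, the behavior policy and the targets $y(s,a)$ are $B$-invariant at all times. The targets therefore cancel in the equation for $e=Q_t-Q_t\circ b$. Monotonicity of the softmax gives $\frac12\frac d{dt}\|e\|_\Theta^2\le-\|e\|^2$, so $e$ decays exponentially. ∎
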